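# Localizing posterior contraction in sparse high-dimensional varying-coefficient models with Bayesian regression tree ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varying-coefficient models are fitted in order to interpret individual covariate effects. The existing theory for `sparseVCBART`, however, bounds only the total error of all coefficient functions, and that bound is set by the hardest function in the model. For a truncated version of the `sparseVCBART` prior, we prove that posterior error is *local* once the non-null effects are detectable. The squared error in any set of coefficients is bounded by a sum of the individual squared rates, each discounted geometrically in its distance from that set in a dependency graph of the covariates. The prior does not know the graph, the smoothness or the support, and correlations between neighbors need not be small. In particular, the effect of a centered randomized covariate is learned at its own near-minimax rate, even when the other effects are much rougher. We also sharpen the total rate, allow polynomially many modifiers and active covariates, and show by example that error does spread between correlated covariates.

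## 1 Introduction

In a varying-coefficient model (VCM; Hastie and Tibshirani, 1993), the regression of $Y$ on covariates $X_1,\dots,X_p$ has coefficients $\beta_j(Z)$ that depend on $R$ effect modifiers. Deshpande et al. (2024) represented each coefficient by a Bayesian tree ensemble. Ghosh, Bhogale and Deshpande (2025), henceforth GBD, added global–local shrinkage and called the result `sparseVCBART`.

Suppose that only the $d_0$ coefficients in a set $S_0$ are non-null, and that the $k$th is $\alpha_k$-Hölder in $s_k$ modifiers. For $d_0=O(\log N)$ and $R=o(\log N)$, GBD's Theorem 1 states that the total squared error under the posterior is at most of order
$$
\frac{d_0\log p}{N}+\sum_{k\in S_0}(\log N)\,N^{-2\alpha_k/(2\alpha_k+s_k)}. \tag{1}
$$

This says little about an individual effect. Let $\beta_1$ be Lipschitz in one modifier and let another coefficient be Lipschitz in five. Up to logarithms, (1) guarantees error $N^{-1/7}$ for $\beta_1$, although $N^{-1/3}$ would be attainable if the other coefficients were known.

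Write $\rho_k=(\log N/N)^{\alpha_k/(2\alpha_k+s_k)}$. Our main result (Theorem 1) bounds the squared error in an arbitrary set $J$ of coefficients by a multiple of
$$
\sum_{k\in S_0}q^{\operatorname{dist}(J,k)}\rho_k^2,\qquad 0<q<1, \tag{2}
$$
plus a remainder smaller than every $\rho_k^2$. Distance is measured in a graph that records which covariates help to predict which others.

When $J$ contains every index, (2) lowers the power of the logarithm in (1) and removes the selection term. When $J=\{1\}$ and the covariates are centered and independent given $Z$, it gives the rate $(\log N/N)^{1/3}$ in the example above. Theorem 2 shows that the terms contributed by neighbors cannot be dropped.

The bound (2) requires the non-null effects to be detectable at the global rate. Our results also use a smaller global scale than GBD's, and a prior conditioned to exclude very large models and very thin spikes. We do not claim them for the untruncated prior.

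Contraction theory for tree ensembles was developed by Ročková and van der Pas (2020), Ročková and Saha (2019) and Jeong and Ročková (2023). The last of these obtain rates of the form $\rho_k$ for a single regression function. Recent extensions cover multivariate VCMs (Ghosh and Deshpande, 2026), factorial causal forests (Sarti, 2026) and rotated additive components (Heo and Jeong, 2026). Their rates are joint rates, governed by the slowest component.

Componentwise rates are known for non-Bayesian methods, including two-step smoothers (Fan and Zhang, 1999), penalized least squares with two components (van de Geer and Muro, 2014) and cross-fitted treatment effect estimators (Nie and Wager, 2021). We know of no earlier bound of the form (2) for a tree posterior.

## 2 Proposed Model

Let $[p]=\{0,\dots,p\}$ with $p\ge1$, and set $x_{i0}=1$. The model is
$$
y_i=\sum_{j\in[p]}\beta_j(z_i)x_{ij}+\sigma\epsilon_i,\qquad z_i\in[0,1]^R,\quad i=1,\dots,N,
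$$
with independent standard normal errors. Each $\beta_j$ is a sum of $M$ regression trees, where $M$ is fixed. We write $K_j$ for the total number of leaves in this ensemble and call the leaf values *jumps*.

### 2.1 Prior Specification

The first three components follow GBD's hierarchy.

**(P1)** A node at depth $m\ge0$ splits with probability $\gamma^m$, for a fixed $\gamma\in(0,1/2)$. Splitting variables in ensemble $j$ are drawn from $\theta_j\sim\mathrm{Dirichlet}(\eta_j/R,\dots,\eta_j/R)$ (Linero, 2018). The $\eta_j$ are i.i.d. with $P(\eta_j\ge1)\ge1/3$, which holds for GBD's hyperprior. Each cutpoint is uniform on the multiples of $2^{-\lceil\log_2N\rceil}$ in the node's range, endpoints included.

**(P2)** The jumps in ensemble $j$ are conditionally independent $\mathcal N\big(0,\xi_j^2c^2/(c^2+\xi_j^2)\big)$, where $\xi_j=\tau\lambda_j$ and the $\lambda_j$ are independent standard half-Cauchy variables (Piironen and Vehtari, 2017). The pair $(\tau,c)$ has any distribution on $[(pN)^{-5},(pN)^{-4}]\times[c_L,c_U]$, with $0<c_L\le c_U$ fixed.

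**(P3)** Independently, $\sigma^2$ has a fixed inverse-gamma prior.

Polynomially small global scales are used for linear models by Song and Liang (2023).

To describe the truncation, choose integers $\bar d=\bar d_N\to\infty$ and put
$$
w=\bar d^{-2},\qquad v=\exp\{-(\log\bar d\,\log N)^{1/2}\}.
$$
Ensemble $j$ is *on* if $\xi_j>(pN)^{-2}$ and *off* otherwise. A function is *spike-free* if every point of $[0,1]^R$ lies in an axis-aligned box of volume at least $v$ on which the function varies by at most $w$.

**(P4)** The prior is conditioned on the event that at most $\bar d$ ensembles are on and every $\beta_j$ is spike-free.

This event involves neither the data nor the truth. It permits discontinuities: an ensemble is spike-free whenever all cells of its partition have volume at least $v$, and $v\to0$.

## 3 Theoretical Results

The data are generated with coefficients $\beta_{0,j}$ and a fixed $\sigma_0>0$. The non-null coefficients form a nonempty set $S_0\subset[p]$ of size $d_0$.

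**Notation.** We write $\|f\|^2=\mathbb Ef(Z)^2$, $\|f\|_N^2=N^{-1}\sum_if(Z_i)^2$ and $\|f\|_*^2=\|f\|^2+\|f\|_N^2$. A statement holds *with high probability* (w.h.p.) if its expected posterior probability tends to one. The global rate is
$$
r_N^2=\frac{d_0\log p}{N}+\sum_{k\in S_0}\rho_k^2 .
$$

### 3.1 Posterior contraction

Fix constants $a,\kappa\in(0,1)$ and $B,D\ge1$. The design and the true coefficients may change with $N$, subject to the following conditions.

**(A1)** The pairs $(X_i,Z_i)$ are i.i.d. and independent of the errors, and $|X_{ij}|\le D$.

**(A2)** $P(Z\in Q)\ge\kappa\operatorname{vol}(Q)^{1/a}$ for every axis-aligned box $Q\subset[0,1]^R$.

**(A3)** $\kappa I\preceq\mathbb E[X_SX_S^\top\mid Z]\preceq\kappa^{-1}I$ almost surely, for every $S\subset[p]$ with $|S|\le2\bar d$.

**(A4)** For $k\in S_0$, the function $\beta_{0,k}$ depends on at most $s_k$ modifiers, where $1\le s_k\le1/a$. It is bounded by $B$ and is $\alpha_k$-Hölder with constant $B$ for the maximum norm, where $a\le\alpha_k\le1$.

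**(A5)** $\log p\le N^{1-a}$, $R\le N^{1/a}$ and $d_0\le\bar d\le N^{b_0}$. The constant $b_0\in(0,1/12)$ depends only on $a$ and is fixed in Section S1.

A cap $\bar d=N^{o(1)}$ meets the upper bound in (A5) for every $a$, so the prior need not know $a$.

Conditions (A2) and (A3) are population versions of two sample conditions of GBD, which cannot be used as printed. Their lower bound on the number of design points in every box fails for a box that avoids the sample. Their eigenvalue condition ranges over arbitrary arrays $u_{ij}$. For two covariates, it fails on taking each $(u_{i1},u_{i2})$ nonzero and orthogonal to $(X_{i1},X_{i2})$.

**Definition 1.** A *neighborhood system* consists of sets $\mathcal N(j)\subset[p]$ with $j\in\mathcal N(j)$ such that, for each $j$, either $\mathcal N(j)=[p]$ or
$$
\big|\mathbb E[X_j\mid Z,(X_k)_{k\notin\mathcal N(j)}]\big|\le N^{-1/2}\quad\text{almost surely.}
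$$
Draw an arrow from $j$ to each member of $\mathcal N(j)$. Then $\operatorname{dist}(J,k)$ is the length of the shortest directed path from $J$ to $k$. It is zero if $k\in J$ and infinite if there is no path.

Every design has a neighborhood system, namely $\mathcal N(j)=[p]$ for all $j$. The intercept always has the full neighborhood, but no other index need point to it.

**Theorem 1.** *Assume (A1)–(A5) and (P1)–(P4), and fix $\zeta\in(0,1/4]$. There are constants $C<\infty$ and $q\in(0,1)$, depending only on the fixed constants above, for which the following hold.*

*(a) W.h.p., $\sum_{j\in[p]}\|\beta_j-\beta_{0,j}\|_*^2\le Cr_N^2$.*

*(b) Suppose also that $\|\beta_{0,k}\|\ge Cr_N$ for all $k\in S_0$. Take any neighborhood system and any nonrandom family $\mathcal J$ of nonempty subsets of $[p]$. Then w.h.p., simultaneously for all $J\in\mathcal J$,*
$$
\sum_{j\in J}\|\beta_j-\beta_{0,j}\|_*^2\le C\left\{\sum_{k\in S_0}q^{\operatorname{dist}(J,k)}\rho_k^2+\frac{\bar dN^\zeta+\log|\mathcal J|}{N}\right\}. \tag{3}
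$$

Since $r_N\to0$, the signal condition holds whenever the non-null effects are bounded away from zero in norm. If $|\mathcal J|\le N$, the last term in (3) is eventually below $N^{-2/3}$, and hence below every $\rho_k^2$. If $\bar d=N^{o(1)}$, it is nearly parametric, because $\zeta$ is arbitrary.

The proof is in Section S1. Part (a) follows the approach of Ghosal et al. (2000), with (P4) used to pass from prediction error to coefficient error.

For part (b), we consider the posteriors in which all coefficients within a given distance of $J$ are known. Such a posterior does not depend on the corresponding covariates, so its errors are nearly orthogonal to those in the interior (Lemma S5). We transfer this property from each such posterior to those with fewer known coefficients. It then follows that a ball in the graph can carry a large error only if a fixed fraction of that error lies in its outer shell. Iterating gives geometric decay.

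The auxiliary posteriors are inspired by leave-one-out analysis (El Karoui et al., 2013), and the transfer resembles the max-information argument of Dwork et al. (2015). The iteration is the hole-filling device of Widman (1971). The conclusion is analogous to the decay of inverses of band matrices (Demko et al., 1984).

**Corollary 1.** *Under the conditions of Theorem 1(b), the following hold w.h.p.*

*(i) $\sum_j\|\beta_j-\beta_{0,j}\|_*^2\le C\sum_{k\in S_0}\rho_k^2$, with no dependence on $p$.*

*(ii) $\|\beta_j-\beta_{0,j}\|_*\le C\rho_j$ for every $j\in S_0$ such that $\mathbb E[X_j\mid Z,X_{-j}]=0$.*

*(iii) Let $X_1,\dots,X_p$ be a stationary symmetric $\pm1$ Markov chain, independent of $Z$, with correlations $0.5^{|j-k|}$. Then, for every $j\in S_0\setminus\{0\}$,*
$$
\|\beta_j-\beta_{0,j}\|_*^2\le C\sum_{k\in S_0\setminus\{0\}:\ |k-j|\le C\log^2N}\rho_k^2 .
$$

Up to its logarithm, the rate in (ii) is the minimax rate when all other coefficients and the relevant modifiers are known (Stone, 1982). It needs no sample splitting, and the other coefficients may converge much more slowly than $N^{-1/4}$. The correlations in (iii) are those of GBD's simulations.

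### 3.2 Error spreads between neighbors

One might hope that (A3) alone gives every coefficient its own rate. The next result shows that it does not, even for a null coefficient in a fixed model.

**Theorem 2.** *Let $R=1$ and $p=m+1$. Let $Z$ be uniform on $[0,1]$, and let $X_1,\dots,X_m,X'$ be symmetric signs, all of these variables being independent. Set*
$$
X_{m+1}=m^{-1/2}\sum_{k=1}^mX_k+X'/m,\qquad \beta_{0,k}(z)=z/\sqrt m\quad(1\le k\le m),\qquad\beta_{0,0}=\beta_{0,m+1}=0 .
$$
*Assume (P1)–(P4), with $\bar d$ as in (A5). If $m$ is a sufficiently large constant, then w.h.p.*
$$
\|\beta_{m+1}\|\ge(\log N/N)^{1/3}.
$$

The null coefficient therefore inherits the full rate of its neighbors, including the logarithm, and both parts of Theorem 1 are attained up to constants. The reason is that it costs less prior mass to store fine detail once, in $\beta_{m+1}$, than in each of $m$ ensembles. This is a form of regularization-induced confounding (Hahn et al., 2018). The proof is in Section S1.6.

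## 4 Discussion

Under the prior studied here, a rough coefficient slows the estimation of coefficients near it in the dependency graph and has little influence on distant ones. The posterior achieves this without being told the graph.

Several questions remain. The spike condition is used only to obtain uniform consistency in Lemma S3, and we do not know whether the posterior has this property without it. We have taken the $s_k$ to be bounded and have not optimized $b_0$ or $q$. Theorem 2 establishes spreading at distance one, so the exact decay at larger distances is open.

# Supplementary Materials

## S1 Proofs

Throughout, $N$ is large, and $C,b$ are positive constants that may change between lines. Put
$$
h_k=\beta_k-\beta_{0,k},\qquad g_U=\sum_{k\in U}X_kh_k(Z),\qquad g=g_{[p]},\qquad \operatorname{cost}(U)=\sum_{k\in U\cap S_0}N\rho_k^2 .
$$
Expressions such as $\mathbb Eg^2$ average over a fresh pair $(X,Z)$. For vectors of sample values, $\langle f,f'\rangle=\sum_{i\le N}f_if'_i$ and $|f|^2=\langle f,f\rangle$. Note that $N\rho_k^2\ge N^{1/3}$.

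Both $\max_k\rho_k$ and $(\log p)/N$ are bounded by negative powers of $N$ that depend only on $a$. Also $w\ge N^{-2b_0}$ and $N^{-\sqrt{b_0}}\le v\le\bar d^{-1/\sqrt{b_0}}$. We may therefore fix $b_0<1/12$ so small that
$$
v^{a^2}=o(w),\qquad r_N^2=o\big(w^2(vw^{1/a^2})^{1/a}\big). \tag{S1}
$$
In particular, $\rho_k\le r_N=o(w)$.

### S1.1 Prior estimates

Let $\Pi^\circ$ be the prior before the conditioning in (P4), and $\Pi$ the prior after it. Let $\omega_k$ collect $\xi_k$ and the trees and jumps of ensemble $k$. Under $\Pi^\circ$ and given $(\tau,c)$, the $\omega_k$ are i.i.d. with a law $\pi_{\tau,c}$.

Call an ensemble *tame* if no jump exceeds $\sqrt N$ prior standard deviations in absolute value. A tame ensemble has $\|\beta\|_\infty\le M\xi\sqrt N$. If it is also off, then $\|\beta\|_\infty\le1/(2pN)$.

**Lemma S1.** *The following hold uniformly in $(\tau,c)$.*

*(i) There is a measure $\bar\pi$, not depending on $(\tau,c)$, such that $\pi_{\tau,c}\le\tau\bar\pi$ and $\int_{\xi>u}e^{(K\log K)/2}\,d\bar\pi\le C/u$ for all $u>0$.*

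*(ii) An ensemble fails to be tame with probability at most $Ce^{-N/2}$. With probability at least $1/2$, all $p+1$ ensembles are tame and off. Consequently $\Pi\le2\Pi^\circ$.*

*(iii) Let $f$ be bounded by $B$ and constant on the cells of a regular dyadic grid in some of the modifiers, with $2\le n\le N$ cells. Then*
$$
\pi_{\tau,c}\big(\xi\in[1,2],\ K\le n+2M,\ \|\beta-f\|_\infty\le1/N\big)\ge\tau N^{-Cn}.
$$

*Proof.* (i) In a tree with $n$ splits, the depths of the internal nodes sum to at least $\sum_{i\le n}\lfloor\log_2i\rfloor\ge n\log_2n-3n$. There are at most $4^n$ shapes, so $n$ splits occur with probability at most $(32/n)^n$.

If the $M$ trees have $L_1,\dots,L_M$ leaves, then $K\log K\le\sum_mL_m\log L_m+K\log M$. Hence $\exp\{(K\log K)/2+CK\}$ has finite prior mean for every $C$.

The density of $\xi$ is at most $\tau\xi^{-2}$. Replacing $c$ by $c_U$ multiplies the standard deviation of a jump by a factor in $[1,c_U/c_L]$. The joint density of the jumps is therefore at most $(c_U/c_L)^K$ times its version with $c=c_U$. These two bounds define $\bar\pi$.

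(ii) The first claim follows from a Gaussian tail bound and $\mathbb EK\le C$. An ensemble is on with probability at most $\tau(pN)^2\le(pN)^{-2}$, so a union bound gives the second. When all ensembles are tame and off, the event in (P4) holds.

(iii) Let the first tree be the balanced tree that generates the grid, and let each other tree split once. Each prescribed decision to split or stop has probability at least $N^{-C}$, as does each prescribed cutpoint.

Given $\eta\ge1$ and the earlier splitting variables, the $i$th variable takes any prescribed value with probability at least $(\eta/R)/(\eta+i-1)\ge1/(Ri)\ge N^{-C}$.

Finally, $P(\xi\in[1,2])\ge\tau/8$. On that event, each jump falls within $1/(MN)$ of its target with probability at least $b/N$. The targets are the values of $f$ in the first tree and zero in the others. ∎

For $k\in S_0$, approximate $\beta_{0,k}$ by its values at the cell centers of the finest regular dyadic grid in its $s_k$ modifiers having at most $N\rho_k^2/\log N=\rho_k^{-s_k/\alpha_k}$ cells. Let $\mathcal A_k$ be the corresponding set in (iii). On it,
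$$
\|h_k\|_\infty\le C\rho_k,\qquad K_k\log N\le CN\rho_k^2 . \tag{S2}
$$
Consider a box with side $v^{1/s_k}$ in those modifiers and side one in the others. On such a box $\beta_k$ varies by at most $Bv^{a^2}+C\rho_k\le w$, so $\beta_k$ is spike-free.

For $k\notin S_0$, let $\mathcal A_k$ be the set of tame, off ensembles. Lemma S1 gives, for every $U\subset[p]$,
$$
\prod_{k\in U}\pi_{\tau,c}(\mathcal A_k)\ge\tfrac12\,\tau^{|U\cap S_0|}e^{-C\operatorname{cost}(U)} . \tag{S3}
$$

### S1.2 Prediction error and uniform consistency

We use two facts from Ghosal et al. (2000), for $N$ i.i.d. observations with density $f_0$.

- *Evidence bound (their Lemma 8.1).* Suppose the prior gives mass $\mu$ to densities $f$ for which the first two moments of $\log(f_0/f)$ are at most $\varepsilon^2$. Then the integrated likelihood ratio is at least $\mu e^{-2N\varepsilon^2}$ with probability at least $1-1/(N\varepsilon^2)$.
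- *Tests (their Section 7).* If $f_1$ has Hellinger distance $d$ from $f_0$, there is a test of $f_0$ against the ball of radius $d/2$ around $f_1$ with both error probabilities at most $e^{-bNd^2}$, where $b$ is universal.

**Lemma S2.** *Suppose that $\varepsilon\to0$, $N\varepsilon^2\ge N^{1/3}$ and $\Pi(\mathbb Eg^2\le\varepsilon^2,\ \|g\|_\infty\le1)\ge e^{-N\varepsilon^2}$. Then w.h.p. all ensembles are tame and*
$$
\sum_{k\text{ on}}\{K_k\log N+\log(pN)\}\le CN\varepsilon^2,\qquad \mathbb E\min(g^2,1)+(\sigma-\sigma_0)^2\le C\varepsilon^2 .
$$
*The constant $C$ does not depend on $D$ or $\kappa$.*

*Proof.* Intersect the event in the hypothesis with $\{|\sigma-\sigma_0|\le\varepsilon\}$, which has prior probability at least $b\varepsilon$. On the intersection, both moments of the log likelihood ratio are at most $C\varepsilon^2$. The evidence is therefore at least $e^{-C_1N\varepsilon^2}$ with probability tending to one. By Fubini's theorem, we may discard any set of prior mass $O(e^{-(C_1+1)N\varepsilon^2})$.

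Let $W=\sum_{k\text{ on}}\{K_k\log K_k+\log(pN)\}$. By Lemma S1(i), the $\Pi^\circ$-mean of $e^{W/2}$ is at most $\{1+C(pN)^{-3/2}\}^{p+1}\le2$. So we may assume $W\le CN\varepsilon^2$. The first bound follows, because
$$
K\log N\le4K\log K+N^{1/4}\log N,\qquad \bar dN^{1/4}\log N\le N^{1/3}.
$$
We may also assume that all ensembles are tame and that $N^{-1/2}\le\sigma\le e^N$, since the complement has prior mass at most $e^{-bN}$.

On the remaining set, replace the off ensembles by zero, round the other jumps to multiples of $N^{-2}$, and round $\log\sigma$ to a multiple of $1/N$. The regression function moves by at most $2D/N$. The density thus moves by $O(N^{-1/2})=o(\varepsilon)$ in Hellinger distance.

Each on index has $p+1$ possible values, and each node has at most $N^C$ possible descriptions. Hence there are at most $e^{CN\varepsilon^2}$ rounded densities. Combine the tests for those at distance at least $C_2\varepsilon$ from the truth, with $C_2$ large. Together with the evidence bound, this shows that the Hellinger distance is w.h.p. at most $C\varepsilon$.

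The second bound now follows from the formula for the Hellinger affinity,
$$
\Big(\frac{2\sigma\sigma_0}{\sigma^2+\sigma_0^2}\Big)^{1/2}\,\mathbb E\exp\Big\{-\frac{g^2}{4(\sigma^2+\sigma_0^2)}\Big\}. \qquad ∎
$$

**Lemma S3.** *W.h.p., the conclusions of Lemma S2 hold with $\varepsilon=Cr_N$, and*
$$
\max_k\|h_k\|_\infty\le3w,\qquad\sum_k\|h_k\|^2\le Cr_N^2 .
$$

*Proof.* On $\prod_k\mathcal A_k$, the event in (P4) holds. By (S2) and (A3), we also have $\|g\|_\infty\le1$ and $\mathbb Eg^2\le Cr_N^2$ there. By (S3), this set has prior mass at least $e^{-CNr_N^2}$, so Lemma S2 applies.

Let $S$ consist of $S_0$ and the on indices, and put $H(z)=\sum_{k\in S}h_k(z)^2$. Then
$$
\|g-g_S\|_\infty\le D/N,\qquad g_S^2\le2\bar dD^2H(Z),\qquad\mathbb E[g_S^2\mid Z]\ge\kappa H(Z).
$$
The middle bound gives $\min(g_S^2,1)\ge g_S^2\min\{1,1/(2\bar dD^2H)\}$. Therefore
$$
\kappa\,\mathbb E\min\{H(Z),1/(2\bar dD^2)\}\le\mathbb E\min(g_S^2,1)\le Cr_N^2 . \tag{S4}
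$$

Suppose that $|h_k(z)|>3w$ for some $k\in S$ and some $z$. Take the box around $z$ supplied by the spike condition. If $k\in S_0$, shrink it toward $z$ by the factor $(w/B)^{1/a}$ in each of the $s_k$ relevant modifiers.

On the resulting box, both $\beta_k$ and $\beta_{0,k}$ vary by at most $w$, so $H\ge w^2$. Its volume is at least $v(w/B)^{1/a^2}$. By (A2) and (S1), this contradicts (S4).

Thus $\|h_k\|_\infty\le3w$ for all $k$. It follows that $H\le18\bar d^{-3}$, so the minimum in (S4) equals $H$. The indices outside $S$ contribute at most $N^{-2}$ to $\sum_k\|h_k\|^2$. ∎

### S1.3 Uniform bounds and proof of Theorem 1(a)

A *configuration* is a collection $h=(h_k)_{k\in S}$ with $|S|\le2\bar d$. Each $h_k$ is the error of a specified ensemble with $K_k$ leaves and satisfies $\|h_k\|_\infty\le3w$. Define its size and its *energy* by
$$
\operatorname{size}(h)=\sum_{k\in S}K_k\log N+|S\setminus S_0|\log(pN),\qquad \mathcal E(h)=N\sum_{k\in S}\|h_k\|^2+\operatorname{size}(h).
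$$
Put $g[h]=\sum_{k\in S}X_kh_k(Z)$, which is bounded by $6D/\bar d\le1$. Also put
$$
\Lambda_0(f)=\langle\epsilon,f\rangle/\sigma_0-|f|^2/(2\sigma_0^2).
$$
From now on we work on the event $\sum_i|\epsilon_i|\le N$, whose probability tends to one. The failure probabilities below refer to failure within this event.

**Lemma S4.** *Let $x\ge\log N$.*

*(i) Every set of configurations of size at most $x$ has a $1/N$-net with at most $e^{Cx}$ elements, for the distance $\sum_k\|h_k-h_k'\|_\infty$. This also holds for $0<x<\log N$.*

*(ii) Except with probability $e^{-x}$, all $h$ with $\mathcal E(h)\le x$ satisfy*
$$
N\sum_k\|h_k\|_N^2+|g[h]|^2+|\langle\epsilon,g[h]\rangle|\le Cx .
$$

*(iii) Let $\bar\nu$ be a nonrandom measure on configurations with $\int e^{\zeta\operatorname{size}(h)/4}\,d\bar\nu\le e^{y}$. For a constant $b_1>0$, except with probability $2e^{-b_1x}$,*
$$
\int_{\mathcal E(h)>x}e^{\Lambda_0(g[h])}\,d\bar\nu\le e^{y-b_1x}.
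$$

*Proof.* (i) There are at most $(d_0+1)^{x/\log N}(p+2)^{x/\log(pN)}$ choices of $S$ and $e^{Cx}$ choices of trees. For fixed trees, $\beta_k$ lies in a supremum-norm ball of radius $B+1$ in a space of dimension at most $K_k$. This ball is covered by $(CN^2)^{K_k}$ balls of radius $N^{-2}$. Choose one element of the given set from each product of these balls that meets it.

(ii) For fixed $h$, the inequality $e^u\le1+2u$ on $[0,1]$ and (A3) give
$$
\mathbb E\exp\Big(N\sum_k\|h_k\|_N^2\Big)\le e^{2x},\qquad \mathbb Ee^{|g[h]|^2}\le e^{2x/\kappa}.
$$
Also $\mathbb Ee^{\pm\langle\epsilon,g[h]\rangle}=\mathbb Ee^{|g[h]|^2/2}$. Apply Markov's inequality and a union bound over the net. Moving to the nearest net point changes each quantity by at most $C$.

(iii) Fix a small $u\le1/2$. Since $\mathbb Ee^{\Lambda_0}=1$, the part of the integral with size above $ux$ has mean at most $e^{y-\zeta ux/4}$. It is therefore at most $e^{y-\zeta ux/8}$, except with probability $e^{-\zeta ux/8}$.

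On the remaining part, $N\sum_k\|h_k\|^2\ge x/2$. By (A3),
$$
\mathbb Ee^{\Lambda_0(g[h])/2}=\big(\mathbb Ee^{-g[h]^2/(8\sigma_0^2)}\big)^N\le e^{-bx},
$$
where $b$ does not depend on $u$. Choose $u$ so that this part has a net with at most $e^{bx/4}$ elements. Except with probability $e^{-bx/4}$, we then have $\Lambda_0\le-bx+C$ throughout it. Its total mass is at most $e^y$, which completes the proof. ∎

*Proof of Theorem 1(a).* Lemma S3 gives the bound in the population norm. For the empirical norm, drop the off null ensembles, and replace each off non-null ensemble by the zero ensemble with $2M$ leaves. These changes total at most $1/N$ in supremum norm. By Lemma S3, the result is a configuration of energy at most $CNr_N^2$. Lemma S4(ii) now applies. ∎

### S1.4 Posteriors with some coefficients known

Assume the signal condition of Theorem 1(b), and set
$$
F_*=\bar dN^\zeta+\log|\mathcal J|.
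$$
For $I\subset[p]$, let $\vartheta_I=(\tau,c,\sigma,(\omega_k)_{k\notin I})$. Call $\vartheta_I$ *regular* if $|\sigma_0^2/\sigma^2-1|\le w$ and its ensembles satisfy the following conditions:

- each is spike-free and has $\|h_k\|_\infty\le3w$;
- each non-null ensemble has $\xi_k>N^{-2}$, and so is on;
- at most $\bar d-d_0$ null ensembles are on;
- each on ensemble has $K_k\le N$, and each off ensemble has $\|\beta_k\|_\infty\le1/(2pN)$.

By Lemma S3, $\vartheta_\emptyset$ is regular w.h.p. To check the second condition, note that a tame ensemble with $\xi_k\le N^{-2}$ has $\|\beta_k\|_\infty\le1/N$. Lemma S3 and the signal condition exclude this for $k\in S_0$.

Define the probability measures
$$
\Pi_I(d\vartheta_I)\propto\mathbf 1\{\vartheta_I\text{ regular}\}\,\tau^{|I\cap S_0|}\,\sigma^{-N}\exp\Big\{-\frac{|\sigma_0\epsilon-g_{I^c}|^2}{2\sigma^2}\Big\}\,\Pi^\circ(d\vartheta_I).
$$
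Then $\Pi_\emptyset$ is the actual posterior conditioned on regularity, so it suffices to prove (3) under $\Pi_\emptyset$. The measure $\Pi_I$ is a function of $(Z_i,\epsilon_i,X_{i,I^c})_{i\le N}$ alone.

For a block $U$ of ensembles, let $h_U$ be the configuration formed by its on members, and write $\mathcal E_U=\mathcal E(h_U)$. Energy is additive over disjoint blocks. Regularity implies
$$
\mathcal E_U\le N^3,\qquad\|g_U-g[h_U]\|_\infty\le D/N,\qquad\|g_U\|_\infty\le4D/\bar d. \tag{S5}
$$

Let $I\subset L$ and $U=L\setminus I$. The definitions give
$$
\Pi_I(d\vartheta_L,d\omega_U)\propto e^{\Lambda}\,\nu_{\vartheta_L}(d\omega_U)\,\Pi_L(d\vartheta_L),\qquad
\Lambda=\frac{\sigma_0^2}{\sigma^2}\Lambda_0(g_U)-\frac{\langle g_{L^c},g_U\rangle}{\sigma^2}. \tag{S6}
$$
Here $\nu_{\vartheta_L}$ is $\tau^{-|U\cap S_0|}\prod_{k\in U}\pi_{\tau,c}(d\omega_k)$, restricted to those $\omega_U$ for which $\vartheta_I$ is regular. We need a lower and an upper bound on this measure.

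*Lower bound.* Adding $\omega_U\in\mathcal A_U=\prod_{k\in U}\mathcal A_k$ to a regular $\vartheta_L$ preserves regularity, since no null ensemble is switched on. By (S2) and (S3),
$$
\nu_{\vartheta_L}(\mathcal A_U)\ge\tfrac12e^{-C\operatorname{cost}(U)},\qquad\mathcal E_U\le C\operatorname{cost}(U)\ \text{ on }\mathcal A_U . \tag{S7}
$$

*Upper bound.* For every $\vartheta_L$, the image of $\nu_{\vartheta_L}$ under $\omega_U\mapsto h_U$ is dominated by one nonrandom measure $\bar\nu_U$ satisfying
$$
\int e^{\zeta\operatorname{size}(h)/4}\,d\bar\nu_U\le e^{F_*}. \tag{S8}
$$
To construct it, give each non-null index the measure $\bar\pi$ restricted to $\{\xi>N^{-2}\}$. Give each null index a unit mass at "off", together with $(pN)^{-4}\bar\pi$ restricted to on ensembles. Restrict the product to configurations with at most $\bar d$ members. Domination follows from Lemma S1(i).

To verify (S8), use $(\zeta/4)K\log N\le(K\log K)/2+N^{\zeta/2}\log N$. The integral is then at most
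$$
e^{\bar dN^{\zeta/2}\log N}\,(CN^2)^{d_0}\,\{1+C(pN)^{-3/2}\}^{p+1}\le e^{F_*}.
$$

The next lemma is the only place where the defining property of a neighborhood system is used.

**Lemma S5.** *Suppose that $\mathcal N(j)\subset L$ for all $j\in L'$. Fix $\delta>0$ and let $x\ge\log N$. Let $\mathcal B$ be the set of regular $\vartheta_L$ such that*
$$
|\langle g_{L^c},g[h]\rangle|>\delta x
$$
*for some configuration $h$ indexed within $L'$ with $\mathcal E(h)\le x$. Then $\Pi_L(\mathcal B)\le\exp(-\bar d^{1/2}x)$, except with probability $2e^{-x}$.*

*Proof.* If $L=[p]$, then $\mathcal B$ is empty. Otherwise, condition on $(Z_i,\epsilon_i,X_{i,L^c})_{i\le N}$. This fixes $\Pi_L$, and the rows $X_{i,L}$ remain independent. By Definition 1 and the tower property, each $X_{ij}$ with $j\in L'$ has conditional mean at most $N^{-1/2}$ in absolute value.

Take a $1/N$-net of the configurations in question. As in Lemma S4(ii), all its members satisfy $N\sum_k\|h_k\|_N^2\le Cx$, outside an event that has probability at most $e^{-x}$ and depends only on the $Z_i$.

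Fix a net member $h$ and a regular $\vartheta_L$. By (S5), the $i$th summand of $\langle g_{L^c},g[h]\rangle$ is bounded in absolute value by
$$
m_i=(4D^2/\bar d)\sum_k|h_k(Z_i)|.
$$
The Cauchy–Schwarz inequality gives $\sum_im_i^2\le Cx/\bar d$. The conditional mean of the sum is at most $N^{-1/2}\sum_im_i\le C\sqrt x$ in absolute value. By Hoeffding's inequality, the sum exceeds $\delta x/2$ in absolute value with conditional probability at most $2e^{-b\delta^2\bar dx}$.

Passing from the net to an arbitrary $h$ changes the sum by at most $D$. A union bound and Fubini's theorem therefore bound the conditional mean of $\Pi_L(\mathcal B)$ by $2\exp(Cx-b\delta^2\bar dx)$. Since $\bar d\to\infty$, Markov's inequality completes the proof. ∎

### S1.5 Proof of Theorem 1(b) and Corollary 1

We will choose a small constant $\delta\le1/2$ and then a large constant $A$. Until the final step, the constants $C$ depend on neither. Put $q=1-\delta^2$ and $T=\lceil3\log N/\log(1/q)\rceil$.

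For $J\in\mathcal J$, define
$$
J_{-1}=\emptyset,\qquad J_t=\{k:\operatorname{dist}(J,k)\le t\}\quad(0\le t<T),\qquad J_T=[p],
$$
and
$$
F_t=A\Big\{F_*+\sum_{k\in S_0}q^{(\operatorname{dist}(J,k)-t)_+}N\rho_k^2+q^{T-t}N^3\Big\}.
$$
For $0\le t<T$, these numbers satisfy
$$
qF_{t+1}\le F_t\le F_{t+1},\qquad F_t\ge A\{F_*+\operatorname{cost}(J_t)\}. \tag{S9}
$$
Let $\mathcal B_t$ be the set in Lemma S5 for $(L',L,x)=(J_{t-1},J_t,F_t)$.

**The data event.** We require the following for all $J\in\mathcal J$ and all $t$:

- Lemma S4(ii) holds at $x=F_t$ and at $x=\delta^2F_t$;
- Lemma S4(iii) holds at $x=F_{t+1}/2$ and $y=F_*$, for every $\bar\nu_U$ with $U=J_t\setminus J_u$ and $-1\le u\le t<T$;
- the conclusion of Lemma S5 holds for $\mathcal B_t$.

There are $O(|\mathcal J|T^2)$ requirements. For large $A$, each fails with probability at most $2e^{-2F_*}$. Hence all hold with probability tending to one. We fix such data for the rest of the proof.

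**The induction.** For $I\in\{J_{-1},\dots,J_t\}$, let
$$
G_t^I=\{\mathcal E_{J_t\setminus I}\le F_t,\ \vartheta_{J_t}\notin\mathcal B_t\}.
$$
We show by downward induction on $t$ that, for all these $I$,
$$
\Pi_I(G_t^I)\ge1-2(T-t)e^{-2F_*}. \tag{S10}
$$
At $t=T$, this holds because $F_T\ge N^3$ and $\mathcal B_T$ is empty.

Assume (S10) at $t+1$, and fix $I\in\{J_{-1},\dots,J_t\}$. Write
$$
F=F_{t+1},\qquad U=J_t\setminus I,\qquad V=J_{t+1}\setminus J_t,\qquad G=G_{t+1}^{J_t}.
$$
The event $G$ concerns only $\vartheta_{J_t}$. The induction hypothesis, applied with $J_t$ as the known set, gives $\Pi_{J_t}(G)\ge1/2$. Also $G_{t+1}^I\subset G\cap\{\mathcal E_U\le F\}$.

We use (S6) with $L=J_t$. Suppose that $\vartheta_{J_t}\in G$ and $\mathcal E_U\le F$. Since $\vartheta_{J_{t+1}}\notin\mathcal B_{t+1}$, (S5) gives
$$
|\langle g_{J_t^c},g_U\rangle|\le|\langle g_{J_{t+1}^c},g_U\rangle|+|g_V|\,|g_U|\le\delta F+C+|g_V|\,|g_U|.
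$$
Combining this with Lemma S4(ii) and $|\sigma_0^2/\sigma^2-1|\le w\le\delta$, we obtain
$$
|\Lambda|\le CF, \tag{S11}
$$
$$
|\Lambda-\Lambda_0(g[h_U])|\le C\delta F\quad\text{if, in addition, }\mathcal E_V\le\delta^2F. \tag{S12}
$$
For large $A$, (S7) and (S9) also give
$$
F_*\le\delta F,\qquad\nu_{\vartheta_{J_t}}(\mathcal A_U)\ge e^{-\delta^2F},\qquad\mathcal E_U\le\delta^2F\ \text{ on }\mathcal A_U. \tag{S13}
$$

*Step 1: transferring near-orthogonality.* Integrate over $G\times\mathcal A_U$ and use (S11) and (S13). This shows that the normalizing constant in (S6) is at least $e^{-CF}$.

By (S8), each $\nu_{\vartheta_{J_t}}$ has total mass at most $e^{F_*}$. Applying (S11) again, and then Lemma S5, we find
$$
\Pi_I\big(G_{t+1}^I\cap\{\vartheta_{J_t}\in\mathcal B_t\}\big)\le e^{CF}\,\Pi_{J_t}(\mathcal B_t)\le\exp(CF-\bar d^{1/2}F_t)\le e^{-2F_*}.
$$
The last inequality uses $F_t\ge F/2$ and $\bar d\to\infty$.

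*Step 2: reducing the energy.* On $G_{t+1}^I$ we have $\mathcal E_U+\mathcal E_V\le F$. If also $\mathcal E_U>F_t\ge(1-\delta^2)F$, then
$$
\mathcal E_V\le\delta^2F\qquad\text{and}\qquad F/2<\mathcal E_U\le F.
$$
Fix any $\vartheta_{J_t}\in G$ with $\mathcal E_V\le\delta^2F$. By (S12), (S8) and Lemma S4(iii),
$$
\int_{F/2<\mathcal E_U\le F}e^\Lambda\,d\nu_{\vartheta_{J_t}}\le\exp(C\delta F+F_*-b_1F/2).
$$
On $\mathcal A_U$, (S13) and Lemma S4(ii) give $|\Lambda_0(g[h_U])|\le C\delta^2F$. Hence, by (S12) and (S13),
$$
\int e^\Lambda\,d\nu_{\vartheta_{J_t}}\ge e^{-C\delta F}.
$$
The ratio of these two integrals is the conditional $\Pi_I$-probability of $\{F/2<\mathcal E_U\le F\}$ given $\vartheta_{J_t}$. It is at most $\exp\{(C\delta-b_1/2)F\}$.

Choose $\delta$ so that $C\delta\le b_1/4$, and take $A\ge8/b_1$. Averaging over $\vartheta_{J_t}$ yields
$$
\Pi_I\big(G_{t+1}^I\cap\{\mathcal E_U>F_t\}\big)\le e^{-2F_*}.
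$$
Steps 1 and 2 together prove (S10) at $t$.

**Conclusion.** Take $t=0$ and $I=\emptyset$. Outside a set of $\Pi_\emptyset$-probability at most $2|\mathcal J|Te^{-2F_*}=o(1)$, every $J\in\mathcal J$ satisfies
$$
\mathcal E_J\le F_0\le A\Big\{2F_*+\sum_{k\in S_0}q^{\operatorname{dist}(J,k)}N\rho_k^2\Big\}.
$$
This bounds the population error of the on ensembles in $J$, and Lemma S4(ii) bounds their empirical error. The off ensembles are null and contribute at most $2N^{-2}$. This proves (3). ∎

*Proof of Corollary 1.* Take $\zeta=1/4$, and let $\mathcal J$ consist of $[p]$ and the singletons in $S_0$. The remainder in (3) is then below every $\rho_k^2$. Part (i) is the case $J=[p]$. For (ii), take $\mathcal N(j)=\{j\}$ for the indices in question and $\mathcal N(j)=[p]$ for the others.

For (iii), take $\mathcal N(j)=\{1\le k\le p:|k-j|\le\lceil\log_2N\rceil\}$ for $j\ge1$. By the Markov property, the conditional mean in Definition 1 has the form $(u+u')/(1+uu')$ with $|u|,|u'|\le1/N$. So this is a neighborhood system, with $\mathcal N(0)=[p]$.

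The intercept is at infinite distance from $j$, and $\operatorname{dist}(\{j\},k)\ge|k-j|/\lceil\log_2N\rceil$. The terms with $|k-j|>C\log^2N$ therefore total at most $r_N^2/N\le\rho_j^2$. ∎

### S1.6 Proof of Theorem 2

For fixed $m$, (A1)–(A5) hold with $B=2$ and with $D,\kappa$ depending on $m$. In this proof, $C$ and $b$ do not depend on $m$, although the required size of $N$ may. Put $\rho=(\log N/N)^{1/3}$, so that $N\rho^2=\rho^{-1}\log N$.

Let $f_1$ and $f_2$ approximate the function $z$ on the finest regular dyadic grids with at most $1/\rho$ and $1/(m\rho)$ cells, respectively. Then $|f_1-z|\le2\rho$ and $|f_2-z|\le2m\rho$. Consider the coefficients
$$
\beta_0=0,\qquad\beta_k=f_2/\sqrt m\quad(1\le k\le m),\qquad\beta_{m+1}=f_1-f_2 .
$$
They give
$$
g=m^{-1/2}\sum_{k=1}^mX_k\,(f_1-Z)+X'(f_1-f_2)/m,\qquad\mathbb Eg^2\le20\rho^2 ,
$$
and they use at most $2/\rho$ cells in total.

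Their $1/N$-perturbations lie within $o(w)$ of Lipschitz functions, so they are spike-free, and they satisfy $\|g\|_\infty\le1$. By Lemma S1, these perturbations have prior mass at least
$$
\tfrac12(pN)^{-5(m+1)}N^{-C/\rho}\ge e^{-CN\rho^2}.
$$
Lemma S2 therefore applies with $\varepsilon=C\rho$. By Lemma S3, w.h.p. ensembles $1,\dots,m$ are on and $\|g\|_\infty\le1$. Hence, w.h.p.,
$$
\sum_{k=1}^mK_k\le C/\rho,\qquad\mathbb Eg^2\le C\rho^2 . \tag{S14}
$$

A step function on at most $K$ intervals has squared $L_2$ distance at least $1/(12K^2)$ from the function $z$. By convexity and (S14),
$$
\sum_{k=1}^m\|h_k\|^2\ge\frac1{12m}\sum_{k=1}^mK_k^{-2}\ge\frac{m^2}{12(\sum_{k=1}^mK_k)^2}\ge b^2m^2\rho^2 .
$$
On the other hand, the variables $1,X_1,\dots,X_m,X'$ are orthonormal given $Z$. Therefore
$$
\sum_{k=1}^m\|h_k+m^{-1/2}\beta_{m+1}\|^2\le\mathbb Eg^2\le C\rho^2 .
$$
The triangle inequality in $L_2([0,1];\mathbb R^m)$ now gives $\|\beta_{m+1}\|\ge(bm-C)\rho$. This is at least $\rho$ for sufficiently large $m$. ∎
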